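# A short proof of the facet results for the Generalized Minimum Spanning Tree polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feremans, Labbé and Laporte studied the polytope of the Generalized Minimum Spanning Tree Problem on a complete multipartite graph with at least five clusters. They determined its dimension, decided which Bound inequalities and Generalized Subtour Elimination constraints define facets, and proved that all Hammock inequalities define facets. This article gives a short, self-contained proof of all these results, valid for complete multipartite graphs with at least four clusters. The proof compares a star with the tree obtained by moving one of its leaves. It needs no induction, no vertex cloning, and no prior knowledge of the spanning tree polytope.

**Key words:** generalized minimum spanning tree problem, polyhedral analysis, facets, Hammock inequalities.

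## 1 Introduction

Let $G=(V,E)$ be a graph whose vertices are partitioned into clusters $V_k$, $k\in K$. The *Generalized Minimum Spanning Tree Problem* (GMSTP) asks for a cheapest tree that has exactly one vertex in every cluster. We are concerned with the convex hull $\mathcal P(G)$ of its solutions when $G$ is complete $|K|$-partite.

The problem goes back to Myung, Lee and Tcha [6]. Feremans, Labbé and Laporte [1] analyzed $\mathcal P(G)$ for $|K|\ge5$. Their main results, Propositions 5 to 8 of [1], give the dimension of $\mathcal P(G)$, identify the facets among the Bound inequalities and the Generalized Subtour Elimination constraints, and show that the Hammock inequalities are facet defining. Later, Feremans, Labbé, Letchford and Salazar [2] treated several generalized network design problems together by means of generalized subgraph polyhedra.

The proofs in [1] start from results of Goemans [4] for singleton clusters and add vertices inductively, following the approach of Fischetti, Salazar and Toth [3] to the Generalized Traveling Salesman polytope. The Hammock inequalities are the hardest case. They require a one-vertex and a two-vertex cloning lemma, a linear independence lemma involving fourteen types of trees, and two further inductions. We know of no other proof for them.

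We prove all four propositions, for $|K|\ge4$, from two short lemmas. The first removes the vertex variables from the dimension count, so that only edge coefficients have to be determined. The second shows that two edge coefficients agree by moving a leaf of a star. Studying a face through the equations it satisfies is the classical indirect method (see Nemhauser and Wolsey [7]), and edge exchange is a standard tool for tree and matroid polytopes (see Schrijver [5]). Stars also appear throughout [1], as building blocks of linearly independent families. Our contribution is to show that these elementary tools suffice.

Section 2 recalls the model and the Hammock inequalities. Section 3 contains the polyhedral analysis, and Section 4 concludes.

## 2 Model and valid inequalities

Throughout, $G$ is the complete $|K|$-partite graph on the clusters, and $|K|\ge4$. The notation mostly follows [1]. The cluster of a vertex $v$ is $V_{h(v)}$, the edges at $v$ form $\delta(v)$, and $W$ is the union of the singleton clusters. For $S\subseteq V$, the edges inside $S$ form $E(S)$, and $\eta(S)$ counts the clusters meeting $S$. The edges between disjoint sets $S$ and $S'$ form $E(S:S')$. Sums of coordinates are written $x(E')$ and $y(S)$.

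### 2.1 Formulation

A *transversal* is a set $T$ consisting of one vertex from each cluster. A *solution* on $T$ is a spanning tree of the complete graph $G[T]$. For $v\in T$, the solution $star(v,T)$ joins $v$ to all other vertices of $T$. We identify a solution with its incidence vector $(x,y)\in\{0,1\}^E\times\{0,1\}^V$, and $\mathcal P(G)$ is the convex hull of these vectors. They satisfy

$$y(V_k)=1\qquad(k\in K),\tag{1}$$

$$x(E)=|K|-1,\tag{2}$$

$$x(E(S))\le y(S)-1\qquad(S\subsetneq V,\ |S|\ge2,\ S\text{ contains a cluster}).\tag{3}$$

Inequalities (3) are the Generalized Subtour Elimination constraints (GSEC). They hold because the edges of a solution inside $S$ form a forest on $y(S)\ge1$ vertices.

Conversely, a binary vector satisfying (1)–(3) is a solution. An edge $ij$ with $x_{ij}=1$ and $y_i=0$ would violate (3) for $S=\{i\}\cup V_{h(j)}$. A cycle would miss some cluster by (2), and would then violate (3) for the union of the clusters it meets. Hence $\mathcal P(G)$ is the polytope of [1].

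### 2.2 Valid inequalities

Let $r$ and $s$ lie in different clusters, both of size at least two. Let $\tilde K\subseteq K\setminus\{h(r),h(s)\}$ have size $t\ge2$. Put

$$A=V_{h(r)}\setminus\{r\},\qquad B=V_{h(s)}\setminus\{s\},\qquad C=\bigcup_{k\in\tilde K}V_k,$$

and let $H=E(A:B)\cup E(A:C)\cup E(B:C)$. The *Hammock inequality* of [1] is

$$(t-1)x_{rs}+y_r+y_s+x(H)\le t+1.\tag{4}$$

We repeat its validity proof in order to record some cases of equality.

**Proposition 1 (Hammock inequalities).** *Inequality (4) is valid for $\mathcal P(G)$. Equality holds for every solution containing the edge $rs$, and for every star centred in $A\cup B$.*

*Proof.* Let a solution have $m$ vertices in $A\cup B$, so that $y_r+y_s=2-m$. If $m=0$, then $x(H)=0$ and (4) reads $(t-1)x_{rs}\le t-1$. If $m\ge1$, then $x_{rs}=0$ and (4) reads $x(H)\le t+m-1$. This holds because the solution has $t+m$ vertices in $A\cup B\cup C$. A star centred in $A\cup B$ attains the bound. □

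## 3 Polyhedral analysis

We use two obvious facts. An induced subgraph $G[U]$ is connected if $|U|=1$ or $\eta(U)\ge2$. A function on the edges of a connected graph is constant if, at each vertex, it takes a single value on the incident edges.

### 3.1 Preliminary results

**Definition 1.** *Let $\pi x+\rho y\le\pi_0$ be a valid inequality, inducing the face $F$ of $\mathcal P(G)$. A solution is* tight *if it lies in $F$. A vertex $v$ is a* hub *if $star(v,T)$ is tight for every transversal $T$ containing $v$. A vector $\alpha\in\mathbb R^E$ is* admissible *if, for some $\beta\in\mathbb R^V$ and $\gamma\in\mathbb R$, the equation $\alpha x+\beta y=\gamma$ holds on $F$.*

The admissible vectors form a linear space $\mathcal A$. This space contains $\pi$ and, by (2), the all-ones vector $\mathbf 1$.

**Lemma 1 (Dimension of a face).** *If every transversal carries a tight solution, then*
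$$\dim F=|E|+|V|-|K|-\dim\mathcal A.$$

*Proof.* Since $F\ne\emptyset$, the equations $(\alpha,\beta,\gamma)$ that hold on $F$ form a linear space of dimension $|E|+|V|-\dim F$. Its projection on $\alpha$ has image $\mathcal A$. The kernel consists of the triples $(0,\beta,\gamma)$ with $\beta(T)=\gamma$ for every transversal $T$. Comparing transversals that differ in one vertex shows that such a $\beta$ is constant on each cluster. Conversely, each $\beta$ that is constant on each cluster gives exactly one such triple. The kernel therefore has dimension $|K|$. □

**Lemma 2 (Moving a leaf).** *Let $\alpha$ be admissible.*

1. *Let $u,v,w$ be distinct vertices of a transversal $T$. If $star(v,T)$ is tight and $\pi_{uv}=\pi_{uw}$, then $\alpha_{uv}=\alpha_{uw}$.*
2. *Let $N$ be a set of neighbours of $u$ such that $\pi_{uv}$ is the same for all $v\in N$. Suppose that $N$ has vertices both inside and outside a cluster $V_k$, and that those inside are hubs. Then $\alpha_{uv}$ is the same for all $v\in N$.*

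*Proof.*

1. Replacing $uv$ by $uw$ in the star gives another tight solution on $T$. Subtract the equations $\alpha x+\beta y=\gamma$ for these two solutions.
2. For any $v\in N\cap V_k$ and $w\in N\setminus V_k$, some transversal contains $u,v,w$, so part 1 gives $\alpha_{uv}=\alpha_{uw}$. Both sets are nonempty, and the claim follows. □

**Proposition 2 (Dimension).** $\dim\mathcal P(G)=|E|+|V|-|K|-1$.

*Proof.* For the inequality $0\le0$, every vertex is a hub. By Lemma 2.2, an admissible vector is constant on each $\delta(u)$, and hence on $E$. Thus $\dim\mathcal A=1$, and Lemma 1 applies. □

Lemma 1 and Proposition 2 together give the following test.

**Corollary 1.** *Suppose that every transversal carries a tight solution and that $\pi$ is not constant. Then $F$ is a facet if and only if every admissible vector is a linear combination of $\mathbf 1$ and $\pi$.*

### 3.2 Bound inequalities and Generalized Subtour Elimination constraints

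**Proposition 3 (Bound inequalities).** *For every $e\in E$, the inequality $x_e\ge0$ defines a facet of $\mathcal P(G)$. No inequality $y_i\ge0$ or $y(V_k)\le1$ defines a facet.*

*Proof.* Consider $x_e\ge0$ with $e=ij$. All vertices other than $i$ and $j$ are hubs, so every transversal carries a tight star. Given a vertex $u$, apply Lemma 2.2 to its neighbours in $G-e$, using a cluster that contains none of $u,i,j$. Since $G-e$ is connected, every admissible vector is constant on $E\setminus\{e\}$. Corollary 1 shows that the face is a facet.

The face $y_i=0$ is empty if $i\in W$. Otherwise it is a copy of $\mathcal P(G-i)$, and has codimension $|\delta(i)|+1>1$ by Proposition 2. The face $y(V_k)=1$ is the whole polytope. □

**Proposition 4 (GSEC).** *Let $V_k\subseteq S\subsetneq V$ with $|S|\ge2$. Inequality (3) defines a facet of $\mathcal P(G)$ exactly in the following cases:*

1. *$\eta(S)\ge3$ and $\eta(V\setminus S)\ge2$;*
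2. *$S\subseteq W$ and $|S|=2$;*
3. *$S=V_k\cup\{v\}$ with $v\notin W\cup V_k$;*
4. *$S=V\setminus\{v\}$ for some vertex $v$.*

*Proof.* If $S=V_k$, then (3) is an equality on $\mathcal P(G)$ and none of the four cases occurs. Assume therefore that $\eta(S)\ge2$, and put $R=V\setminus S$. Every vertex of $S$ is a hub, and every transversal meets $S$. By Corollary 1, the face is a facet if and only if every admissible $\alpha$ is constant on $E(S)$ and constant on $E\setminus E(S)$.

*Sufficiency.* For $u\in R$, Lemma 2.2 with the cluster $V_k$ shows that $\alpha$ is constant on $\delta(u)$. In all four cases $G[R]$ is connected, so $\alpha$ is constant on $E\setminus E(S)$. Subtracting a multiple of (2), we may assume that this constant is zero. It remains to consider $E(S)$.

- In cases 1 and 4 we have $\eta(S)\ge3$. Apply Lemma 2.2 to each $u\in S$ and its neighbours in $S$. As $G[S]$ is connected, $\alpha$ is constant on $E(S)$.
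- In case 2, $E(S)$ is a single edge.
- In case 3, fix $v'\ne v$ in the cluster of $v$. For $p\in V_k$, take a star centred at $p$ that contains $v$, and replace $v$ by $v'$. Both stars are tight, so $\alpha_{pv}=\beta_{v'}-\beta_v$. This value does not depend on $p$.

*Necessity.* Suppose that none of the four cases occurs. The two equations below are those used in [1].

- If $\eta(S)\ge3$, then $R$ lies in one cluster and $|R|\ge2$. Fix $u\in R$. A tight solution containing $u$ has $|K|-2$ edges inside $S$, so $u$ is a leaf. Hence $x(\delta(u))=y_u$ on the face. The edge coefficients of this equation are not constant on $E\setminus E(S)$.
- If $\eta(S)=2$, write $S=V_k\cup U$, where $U$ lies in another cluster. We may assume $|U|\ge2$. Indeed, if $U=\{v\}$, then $v\in W$ and $|V_k|\ge2$ because cases 3 and 2 fail, and we exchange the roles of $U$ and $V_k$. Fix $u\in U$. A tight solution containing $u$ joins it to the selected vertex of $V_k$, so $x(E(\{u\}:V_k))=y_u$ on the face. The edge coefficients of this equation are not constant on $E(S)$. □

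### 3.3 Hammock inequalities

**Proposition 5.** *Every Hammock inequality (4) defines a facet of $\mathcal P(G)$.*

*Proof.* Here $\pi$ equals $t-1$ on $rs$, equals $1$ on $H$, and vanishes elsewhere. It is not constant, since it vanishes on $E(C)\neq\emptyset$. By Proposition 1, the vertices of $A\cup B$ are hubs, and $star(r,T)$ is tight whenever $r,s\in T$. Thus every transversal carries a tight star, and Corollary 1 applies.

Let $\alpha x+\beta y=\gamma$ hold on the face. We reduce $\alpha$ to zero by subtracting multiples of equation (2) and of (4) taken as an equation. Let $Z=V\setminus(V_{h(r)}\cup V_{h(s)})$ and $D=Z\setminus C$.

*Step 1: the edges outside $H\cup\{rs\}$.* Let $z\in Z$, and let $w\in Z\cup\{s\}$ be a neighbour of $z$. Lemma 2.1, applied to a star centred at $r$ that contains $s$, $z$ and $w$, gives $\alpha_{zr}=\alpha_{zw}$. Since $G[Z]$ is connected, $\alpha$ takes a single value on all edges of $G[Z\cup\{r,s\}]$ other than $rs$. Subtract a multiple of (2) to make this value zero.

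The remaining edges outside $H\cup\{rs\}$ are the edges $ua$ with $a\in A$ and $u\in D\cup\{s\}$, and symmetrically the edges $ub$ with $b\in B$ and $u\in D\cup\{r\}$. Pick $c\in C$. As $a$ and $b$ are hubs, Lemma 2.1 gives $\alpha_{ua}=\alpha_{uc}=0$ in the first case and $\alpha_{ub}=\alpha_{uc}=0$ in the second.

*Step 2: the edges of $H$.* These edges form the complete tripartite graph on $A,B,C$. Apply Lemma 2.2 to each vertex $u$ of this graph and its neighbours in it, using the cluster $V_{h(s)}$ if $u\in A\cup C$, and $V_{h(r)}$ if $u\in B$. It follows that $\alpha$ is constant on $H$. After subtracting a multiple of (4), $\alpha$ vanishes on every edge except possibly $rs$.

*Step 3: the edge $rs$.* Fix $a\in A$, $b\in B$, and a set $Q$ consisting of one vertex from each cluster in $Z$. Take a tight star on each of the four transversals obtained by adding $\{r,s\}$, $\{a,b\}$, $\{r,b\}$ or $\{a,s\}$ to $Q$, the first star being centred at $r$. Their equations give

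$$\alpha_{rs}+\beta_r+\beta_s\;=\;\beta_a+\beta_b\;=\;\beta_r+\beta_b\;=\;\beta_a+\beta_s\;=\;\gamma-\beta(Q).$$

The sum of the first two expressions equals the sum of the next two, so $\alpha_{rs}=0$.

The original $\alpha$ is therefore a linear combination of $\mathbf 1$ and $\pi$, and (4) defines a facet. □

## 4 Conclusion

Propositions 2 to 5 recover Propositions 5 to 8 of [1] in full, for every complete multipartite graph with at least four clusters. The only trees needed to establish the dimension and the facets are stars and stars with one leaf moved. The results do not all extend to three clusters: for three singleton clusters, $\mathcal P(G)$ is a triangle and the face $x_e=0$ is one of its vertices.
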